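# Equality Constraints in Chain Graphs with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested Markov model accounts for every equality constraint that a DAG with latent variables places on discrete observed variables [Eva18]. For chain graphs, which use undirected edges to model contagion and equilibrium, no such description was known. We give one for every placement of the latent variables. We treat the normalizing constant of each undirected block as a selection mechanism and merge the c-components that it couples, following the s-components of [AMKG24]. This yields nested constraints on the merged components and log-linear constraints on the remaining variables, and we prove that there are no others. We also obtain the dimension of the model, a smooth identifiable parameterization, and a necessary and sufficient condition for identifying the strength of an edge.

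## 1 Introduction

A causal graph can be checked against data only through the restrictions that it places on the observed distribution. Goodness-of-fit testing, structure learning, and efficient estimation all start from a list of these restrictions. When some variables are latent, it is hard to know whether the list is complete.

**Equality Constraints.** A DAG with latent variables implies more than conditional independence. It also implies Verma constraints, which can be derived by a recursion over c-components [TP02] and which define the *nested Markov model* [RERS23]. Evans [Eva18] proved that, for discrete observed variables, every further restriction is an inequality.

**Chain Graphs.** Variables that influence one another until they reach equilibrium are modeled by a block of undirected edges [LR02]. The resulting chain graphs are a standard model of contagion in social networks [OSL20, TFS21]. Contagion and latent confounding typically act on the same variables there [ST11], so latent variables must be allowed to touch the blocks.

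**Related Work.** Table 1 summarizes what is known. The conditional independences in the margin of a chain graph were characterized in [Shp15, Sad16]. A nested factorization was obtained in [SS18] for *block-safe* latent variables, which neither belong to nor point into a nontrivial block. Recent work treats independence properties of confounded equilibria [TSS26], tangent spaces of models defined by independence [PS26], and complete constraints for classes of latent-variable DAGs [SGES26]. Wu and Bhattacharya [WB25] exclude contagion and confounding in the same layer. They note that no smooth, globally identified parameterization has been proposed for that case and that one may not exist.

*Table 1: Equality constraints on the observed distribution.*

| Graph | Latent variables | Constraints obtained |
|---|---|---|
| DAG [TP02, Eva18] | arbitrary | all |
| Chain graph [Shp15, Sad16] | arbitrary | conditional independences |
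| Chain graph [SS18] | block-safe | nested and block factorizations |
| Chain graph (this paper) | arbitrary | all |

**Normalization Acts as Selection.** The distribution of a block is divided by a constant that depends on all of its parents. This factor couples the latent parents in the same way as conditioning on a common child.

**Example 1.** Three people make binary choices along the friendship path $Y_1 - Y_2 - Y_3$. The outer two have independent latent traits $U_1\to Y_1$ and $U_3\to Y_3$. The observed distribution has the form

$$P(y_1,y_2,y_3)=\phi_{12}(y_1,y_2)\,\phi_{23}(y_2,y_3)\sum_{u_1,u_3}\frac{P(u_1)P(u_3)\,\phi_1(u_1,y_1)\,\phi_3(u_3,y_3)}{Z(u_1,u_3)}.$$

Because of $Z$, the sum need not factorize, and the graph implies no conditional independence among the three choices. However, no factor involves all three, so

$$p_{000}\,p_{011}\,p_{101}\,p_{110}=p_{111}\,p_{100}\,p_{010}\,p_{001}.$$

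Our main theorem shows that this is the only equality constraint.

To identify causal effects in a sub-population, Abouei, Mokhtarian, Kiyavash, and Grossglauser [AMKG24] merge the c-components that are linked through the selection variable and its ancestors. They then run the usual recursion on the merged *s-components*. We apply this idea with one selection vertex per block. A related merging of feedback loops appears in [FM19]. Our contributions are the following.

- We define the s-nested model of a chain graph with arbitrary latent variables and show that it contains the observed distribution (Section 4).
- We prove that it captures all equality constraints, and we give its dimension and a smooth, globally identified parameterization (Theorem 5.1).
- For pairwise models, we determine exactly which edge strengths are identifiable (Theorem 6.1).

**Organization.** Sections 2 and 3 fix notation and recall the results for DAGs. Section 4 introduces their chain graph counterparts. Section 5 states the main theorem, and Section 6 applies it to edge strengths. All proofs are in the appendix.

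## 2 Preliminaries

The observed variables form the set $\mathbf V$ and the latent variables form $\mathbf U$. Each $W\in\mathbf V$ has a fixed state space $\{0,\dots,r_W-1\}$ with $r_W\ge2$. Latent variables have finite state spaces of any size.

**Graph Definitions.** A *chain graph* $\mathcal G$ over $\mathbf V\cup\mathbf U$ has directed and undirected edges. Its *blocks* are the connected components of the undirected edges. They can be ordered so that every directed edge goes to a strictly later block. We fix such an order and write $\mathbf V_{<B}$ for the observed variables in the blocks before $B$.

A *cluster* is a connected component of the undirected edges among $\mathbf U$, possibly a single vertex. A *node* is an observed vertex or a cluster. For a block $B$, $\mathrm{Pa}(B)$ is the set of nodes containing a parent of a vertex of $B$. For a cluster $K$, $\mathrm{Bd}(K)$ is the set of other nodes containing a parent or an undirected neighbor of a vertex of $K$.

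**Chain Graph Models.** A *scope* of $B$ is a set $\mathbf A$ of vertices such that $\mathbf A\cap B$ is nonempty and complete, and every vertex of $\mathbf A\setminus B$ is a parent of every vertex of $\mathbf A\cap B$. For each block we fix a family $\mathcal A_B$ of scopes. It must contain every single vertex of $B$ and every edge inside or into $B$. A model assigns a positive potential $\phi_{\mathbf A}$ to each scope in these families, and its distribution is

$$P(\mathbf v,\mathbf u)=\prod_B\frac1{Z_B}\prod_{\mathbf A\in\mathcal A_B}\phi_{\mathbf A}.\tag{1}$$

Here $Z_B$ normalizes the factor of $B$ for each value of its parents.

Taking all scopes gives the usual Lauritzen–Wermuth–Frydenberg model. Taking only vertices and edges gives the *pairwise* model, which covers Ising blocks and sigmoid belief networks. Our main theorem holds for every choice of families.

**Problem Setup.** Let $\mathcal M(\mathcal G)$ be the set of all margins $P(\mathbf V)$ of (1). An *equality constraint* is a polynomial in the probabilities $P(\mathbf v)$ that vanishes on $\mathcal M(\mathcal G)$. We ask which positive distributions satisfy all equality constraints.

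## 3 Margin, c-component, and Nested Model

Consider a DAG with observed set $\mathbf V$. Its *latent projection* $\Gamma$ has an edge $W\to W'$ when a directed path from $W$ to $W'$ has only latent interior vertices. It has an edge $W\leftrightarrow W'$ when some latent vertex has such paths to both $W$ and $W'$. The *c-components* are the connected components of the bidirected edges. We write $\mathrm{Pa}_\Gamma(\mathbf C)$ for the set of all parents of vertices of $\mathbf C$, which may intersect $\mathbf C$.

A set is *reachable* if it can be obtained from $\mathbf V$ by repeatedly passing to an ancestral subset or a c-component of the current induced subgraph. A reachable set $\mathbf C$ that forms a single c-component is *intrinsic*, and its *head* is $\mathbf H(\mathbf C)=\mathbf C\setminus\mathrm{Pa}_\Gamma(\mathbf C)$.

**Definition 3.1 (Nested model).** A positive distribution $R(\mathbf V)$ belongs to $\mathcal N(\Gamma)$ if every reachable set $\mathbf A$ has a kernel $Q[\mathbf A]$, a distribution of $\mathbf A$ given $\mathrm{Pa}_\Gamma(\mathbf A)\setminus\mathbf A$, such that:

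- $Q[\mathbf V]=R$;
- $Q[\mathbf A']=\sum_{\mathbf A\setminus\mathbf A'}Q[\mathbf A]$ whenever $\mathbf A'$ is ancestral in $\Gamma[\mathbf A]$;
- $Q[\mathbf A]$ is the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of $\Gamma[\mathbf A]$.

We use the following published results.

**Theorem 3.2.** *Consider a DAG with latent projection $\Gamma$.*

*(a) [TP02, RERS23] Every positive margin of the DAG belongs to $\mathcal N(\Gamma)$.*

*(b) [ER19] $\mathcal N(\Gamma)$ is a smooth submanifold of the probability simplex. Consider the conditional probabilities $Q[\mathbf C](\mathbf h\mid \mathrm{pa}_\Gamma(\mathbf C))$, where $\mathbf C$ is intrinsic and $\mathbf h$ is a value of $\mathbf H(\mathbf C)$ with no zero coordinate. They map $\mathcal N(\Gamma)$ diffeomorphically onto an open subset of Euclidean space. This map is rational and its inverse is polynomial.*

*(c) [Eva18] A polynomial that vanishes on all margins of the DAG vanishes on $\mathcal N(\Gamma)$.*

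Finite latent state spaces produce all margins of a DAG [RGW18, ZTB22]. By continuity, it therefore suffices in (c) to consider finite latent variables and positive kernels.

## 4 Exposure, s-component, and s-Nested Model

We first find the observed variables on which the latent parents of a block act.

**Definition 4.1 (Exposure).** An observed vertex is *exposed* if it has a latent parent, or if it is an undirected neighbor of a cluster that has a latent parent. Otherwise it is *free*. The exposed and free vertices of $B$ form the sets $\mathbf E_B$ and $\mathbf F_B$. Their unions over all blocks are $\mathbf E$ and $\mathbf F$.

Summing out a cluster leaves a potential on its boundary. For a block $B$ that meets $\mathbf V$, we therefore define the following list of *reduced scopes*:

- for each $\mathbf A\in\mathcal A_B$ with $\mathbf A\cap B\subseteq\mathbf V$, the set of nodes that meet $\mathbf A$;
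- for each cluster $K\subseteq B$, the set $\mathrm{Bd}(K)$.

Each reduced scope meets $B\cap\mathbf V$ and lies in $(B\cap\mathbf V)\cup\mathrm{Pa}(B)$. A vertex of $B\cap\mathbf V$ is exposed exactly when it shares a reduced scope of $B$ with a cluster. Hence a reduced scope of $B$ that meets $\mathbf F_B$ contains only observed vertices.

Let $\mathcal I_B$ consist of the sets that meet $\mathbf F_B$ and lie in a reduced scope of $B$. For a positive kernel $\lambda(\mathbf f_B\mid\mathbf e_B,\mathbf v_{<B})$ and a set $\mathbf I$ of its arguments that meets $\mathbf F_B$, define the *interaction*

$$\eta_{\mathbf I}(\mathbf v_{\mathbf I})=\sum_{\mathbf J\subseteq\mathbf I}(-1)^{|\mathbf I\setminus\mathbf J|}\log\lambda(\mathbf v_{\mathbf J},\mathbf 0),\tag{2}$$

where the arguments outside $\mathbf J$ are set to zero. An interaction vanishes when any of its arguments is zero. By Möbius inversion, its other values are unrestricted coordinates for $\lambda$, and $\lambda\propto\exp\sum_{\mathbf I}\eta_{\mathbf I}$. Let $\mathcal L_B$ be the set of kernels with $\eta_{\mathbf I}=0$ for all such $\mathbf I\notin\mathcal I_B$. If $\mathbf F_B$ is empty, then $\mathcal L_B=\{1\}$.

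**Definition 4.2 (s-component).** The DAG $\mathcal G^s$ has the nodes of $\mathcal G$ as vertices, together with a vertex $S_B$ for each block with $\mathbf E_B\neq\emptyset$. Its edges are

$$\mathrm{Pa}(B)\to S_B,\qquad S_B\to\mathbf E_B,\qquad\mathrm{Bd}(K)\to K.$$

The clusters and the vertices $S_B$ are latent. From now on, $\Gamma$ is the latent projection of $\mathcal G^s$ onto $\mathbf V$. Its c-components inside $\mathbf E$ are the *s-components* of $\mathcal G$.

Listing $S_B$, $\mathbf E_B$, $\mathbf F_B$, and the clusters of $B$, block after block, gives a topological order of $\mathcal G^s$. Free vertices have no parents and no bidirected edges in $\Gamma$.

**Example 2.** Add the edges $X\to Y_1$, $Y_3\to W\to T$, and $U_1\to T$ to Example 1, where $X,W,T$ are observed and binary. Then $\mathbf E=\{Y_1,Y_3,T\}$ and $\mathbf F=\{X,Y_2,W\}$. Shared latent parents alone give the components $\{Y_1,T\}$ and $\{Y_3\}$. The selection vertex merges them into one s-component. The graph $\Gamma$ has a bidirected triangle on $\mathbf E$ and the edges $X\to Y_1$, $X\to Y_3$, and $W\to T$.

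**Definition 4.3 (s-Nested model).** For a positive distribution $P(\mathbf V)$, let

$$\lambda^P_B=P(\mathbf f_B\mid\mathbf e_B,\mathbf v_{<B}),\qquad P^\circ(\mathbf v)=\prod_{W\in\mathbf F}\frac1{r_W}\ \prod_BP(\mathbf e_B\mid\mathbf v_{<B}).$$

The *s-nested model* $\mathcal N^s(\mathcal G)$ consists of those $P$ for which $P^\circ\in\mathcal N(\Gamma)$ and $\lambda_B^P\in\mathcal L_B$ for every $B$.

Thus $P^\circ$ is obtained from $P$ by drawing the free variables uniformly. The model has two basic properties.

**Lemma 4.4.** $\mathcal M(\mathcal G)\subseteq\mathcal N^s(\mathcal G)$.

**Lemma 4.5.** *Let $\mathcal N^\circ$ consist of the members of $\mathcal N(\Gamma)$ under which every free variable is uniform. Then $P\mapsto((\lambda^P_B)_B,P^\circ)$ is a bijection from $\mathcal N^s(\mathcal G)$ onto $\prod_B\mathcal L_B\times\mathcal N^\circ$, and it is rational in both directions.*

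## 5 Main Results

**Theorem 5.1.** *Let $\mathcal G$ be any chain graph over $\mathbf V\cup\mathbf U$.*

1. *$\mathcal N^s(\mathcal G)$ is a smooth manifold of dimension*
$$d=\sum_B\sum_{\mathbf I\in\mathcal I_B}\prod_{W\in\mathbf I}(r_W-1)\;+\sum_{\substack{\mathbf C\subseteq\mathbf E\\ \text{intrinsic in }\Gamma}}\ \prod_{W\in\mathbf H(\mathbf C)}(r_W-1)\prod_{W\in\mathrm{Pa}_\Gamma(\mathbf C)}r_W.\tag{3}$$
*The interactions $\eta_{\mathbf I}$ and the parameters of Theorem 3.2(b) counted in (3) form a global coordinate system on it.*
2. *A positive distribution satisfies all equality constraints of $\mathcal M(\mathcal G)$ if and only if it belongs to $\mathcal N^s(\mathcal G)$.*
3. *There is an $n_0$ with the following property. If every latent variable has at least $n_0$ states, then for Lebesgue-almost all potentials, $\mathcal M(\mathcal G)$ and $\mathcal N^s(\mathcal G)$ coincide in a neighborhood of $P(\mathbf V)$.*

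**Remark 5.2.** When $\mathcal G$ is a DAG and all scopes are allowed, part 2 is Evans' theorem. With pairwise scopes, it adds information even for DAGs. The additive form of a sigmoid or softmax unit contributes equality constraints only if the unit has no latent parent.

The difficulty in part 2 is that $\mathcal G^s$ lets $\mathbf E_B$ have any distribution given $\mathrm{Pa}(B)$. A block of $\mathcal G$ may have very few edges, and it cannot in general imitate such a kernel, even approximately (Appendix A). We show that it can do so exactly if one latent distribution is allowed negative weights. A polynomial identity that holds for positive weights also holds for negative ones, so this reduces the problem to Theorem 3.2(c).

A *field* for a variable $W$ is a positive function on its states. Let $\mathbf D$ be a set of observed variables and fix $W_0\in\mathbf D$. Given a distribution $\mu$ of $\mathbf D$, a field $t$ for $W_0$, and fields $s=(s_W)_{W\neq W_0}$, define the distribution

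$$\mu^{t,s}(\mathbf d)\ \propto\ \mu(\mathbf d)\,t(w_0)\prod_{W\ne W_0}s_W(w).$$

**Lemma 5.3.** *Let $\{\mu_p\}$ be finitely many pairwise distinct positive distributions of $\mathbf D$. Suppose that none of them is a product over a partition of $\mathbf D$ into two nonempty sets. Then there are finite lists $\mathcal S_W$ of fields, for $W\in\mathbf D$, such that every kernel $\kappa(\mathbf d\mid p)$ can be written as*

$$\kappa(\mathbf d\mid p)=\sum_{t\in\mathcal S_{W_0}}\pi(t)\,\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\mu_p^{t,s}(\mathbf d),\qquad\mathcal S=\prod_{W\ne W_0}\mathcal S_W.\tag{4}$$

*The weights $\pi(t)$ are real, sum to one, and do not depend on $p$.*

The proof separates the terms of (4) by their poles, a device also used to prove uniqueness of neural network weights [Fef94].

**Algorithm for Listing the Constraints.** By Theorem 5.1, the following procedure is sound and complete.

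> **Algorithm 1.** Input: $\mathcal G$ and the families $\mathcal A_B$.
> 1. Find the clusters, the reduced scopes, and the sets $\mathbf E_B$ and $\mathbf F_B$.
> 2. For each $\lambda_B^P$, output $\eta_{\mathbf I}=0$ for every $\mathbf I\notin\mathcal I_B$ that meets $\mathbf F_B$.
> 3. Build $\mathcal G^s$ and its latent projection $\Gamma$.
> 4. Output the nested constraints of $\Gamma$ [TP02, RERS23], applied to $P^\circ$.

**Example 3.** For the graph of Example 2, the output amounts to four statements:

- The log-odds of $Y_2$ given $X,Y_1,Y_3$ is a function of $y_1$ plus a function of $y_3$.
- $W$ is independent of $X,Y_1,Y_2$ given $Y_3$.
- $T$ is independent of $Y_2$ given $X,Y_1,Y_3,W$.
- $\sum_{y_1,y_3}P(y_1,y_3\mid x)\,P(t\mid x,y_1,y_3,w)$ does not depend on $x$.

The free variables contribute $1+3+2=6$ to (3). The seven nonempty subsets of $\mathbf E$ are intrinsic and contribute $4\cdot2+3\cdot4=20$. So the model has dimension $26$ in a simplex of dimension $63$.

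## 6 From Equality Constraints to Edge Strengths

In a pairwise model, the *strength* of an edge with potential $\phi$ between two observed vertices is its table of odds ratios

$$\frac{\phi(w,w')\,\phi(0,0)}{\phi(w,0)\,\phi(0,w')},\qquad w,w'\ne0.$$

For an undirected edge, this measures contagion. Call an edge between observed vertices, inside or into $B$, *masked* if it has no endpoint in $\mathbf F_B$, or if both endpoints lie in $\mathrm{Bd}(K)$ for some cluster $K\subseteq B$.

**Theorem 6.1.** *In the pairwise model, the strength of an edge between observed vertices is determined by $P(\mathbf V)$ if and only if the edge is not masked. Moreover, suppose that every latent variable has at least $n_0$ states. Then, for almost all potentials, the strengths of all masked edges can be moved simultaneously to any sufficiently close values without changing $P(\mathbf V)$.*

**Remark 6.2.** Suppose that latent variables have no undirected edges. Then one free endpoint suffices to identify contagion along an edge, however confounded the rest of the network is. Conversely, a private latent parent at each endpoint masks the edge, even when the two are independent. This delimits, for equilibrium models, the confounding of contagion described in [ST11].

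**Example 4.** In the pairwise model of Example 2, the strengths of $Y_1-Y_2$, $Y_2-Y_3$, and $Y_3\to W$ are identifiable. Those of $X\to Y_1$ and $W\to T$ are not.

## 7 Conclusion

We described all equality constraints of discrete chain graph models with arbitrary latent variables. They are nested constraints on s-components and log-linear constraints on free variables. Up to inequality constraints, as for DAGs, the observed distribution therefore has a smooth, globally identified parameterization even when contagion and confounding coincide. Our results assume positive potentials that are not tied across scopes, and latent state spaces of unrestricted size. We leave open the inequality constraints and the case of small latent state spaces.

# Appendix

Appendix A shows why negative weights are needed. Appendix B gives three auxiliary lemmas, and Appendix C proves the results of the main text.

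## A Additional Example

Consider $X\to Y_1-Y_2$ with binary observed variables, latent parents $U_1\to Y_1$ and $U_2\to Y_2$, and all scopes allowed. Equation (3) gives $d=7$, so there is no equality constraint. The DAG $\mathcal G^s$ realizes every kernel $P(y_1,y_2\mid x)$, but the chain graph does not.

Suppose that the odds ratio of the edge $Y_1-Y_2$ is at least one. Given $X,U_1,U_2$, the covariance of $Y_1$ and $Y_2$ is nonnegative. Both conditional means are nondecreasing in the log-odds that the parents contribute at $Y_1$ and at $Y_2$. These two contributions are independent given $X$. Harris' inequality and the law of total covariance give $\mathrm{Cov}(Y_1,Y_2\mid X=x)\ge0$ for both values of $x$.

If the odds ratio is below one, relabeling $Y_2$ shows that both covariances are nonpositive. Thus $\mathcal M(\mathcal G)$ cannot approximate a distribution in which the two covariances have opposite signs.

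## B Technical Preliminaries

Let $\theta\in\mathbb R_{>0}^k$ collect the strengths of the masked edges. This vector is defined for any scope families, since they contain all edges.

A *reduced model* consists of a finite state space for each cluster, a positive kernel $\gamma_K(h_K\mid\mathrm{Bd}(K))$ for each cluster, and a positive potential for each reduced scope. Let $\beta_B$ be the product of the potentials of $B$, normalized over $B\cap\mathbf V$, with $\beta_B=1$ if $B\subseteq\mathbf U$. The joint distribution is $\prod_B\beta_B\prod_K\gamma_K$. Edges between observed vertices are reduced scopes, so $\theta$ is defined for reduced models too.

Write $\beta_B=\kappa_B\lambda_B$, where $\kappa_B$ is the marginal of $\mathbf E_B$ and $\lambda_B$ is the conditional of $\mathbf F_B$. Only potentials that meet $\mathbf F_B$ enter $\lambda_B$, and they involve no cluster. Hence

$$P(\mathbf v)=\prod_B\lambda_B\ \sum_{\mathbf h}\prod_B\kappa_B\prod_K\gamma_K,\tag{5}$$

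where $\mathbf h$ ranges over the states of the clusters.

**Lemma B.1.** *Every pair $(P(\mathbf V),\theta)$ that arises from (1) arises from a reduced model. Every pair that arises from a reduced model is a limit of pairs that arise from (1).*

*Proof.* Start from (1), and let $h_K$ be the joint state of a cluster $K\subseteq B$. A scope of $B$ meets at most one cluster of $B$, because its part in $B$ is complete. Let $\Phi_K$ be the product of the potentials of $B$ whose scopes meet $K$. It is a function of $K$ and $\mathrm{Bd}(K)$. Assign $\psi_K=\sum_{h_K}\Phi_K$ to the reduced scope $\mathrm{Bd}(K)$, put $\gamma_K=\Phi_K/\psi_K$, and keep the other potentials. If $K=B$, then $\psi_K=Z_B$ and only $\gamma_K$ is needed. The joint distribution and $\theta$ are unchanged.

Conversely, take a reduced model. Let $\psi_K$ be its potential on $\mathrm{Bd}(K)$, with $\psi_K=1$ if $K$ is a whole block. Give each vertex of $K$ the states $(h,c)$, where $h$ is a state of $K$ and $c$ is a state of $\mathrm{Bd}(K)$ in the reduced model. The *reading* of a latent vertex is its entry $h$, and the reading of an observed vertex is its value. For $\varepsilon>0$, choose the following potentials.

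- An edge inside $K$ has potential $1$ if its endpoints have the same state, and $\varepsilon$ otherwise.
- An edge joining a vertex of $K$ to a parent or neighbor $W\notin K$ has potential $1$ if the corresponding entry of $c$ equals the reading of $W$, and $\varepsilon$ otherwise.
- One vertex of $K$ has potential $\psi_K(c)\gamma_K(h\mid c)$.
- A scope $\mathbf A\in\mathcal A_B$ with $\mathbf A\cap B\subseteq\mathbf V$ keeps its reduced potential, with each cluster read from one of its vertices in $\mathbf A$.
- All other potentials equal $1$.

This preserves $\theta$. Call an assignment *consistent* if it receives no factor $\varepsilon$. Given a consistent assignment to the blocks before $B$, its consistent extensions to $B$ correspond bijectively to the values of $B\cap\mathbf V$ and $(h_K)_{K\subseteq B}$. Their weights are proportional to $\beta_B\prod_{K\subseteq B}\gamma_K$, and all other weights tend to zero with $\varepsilon$. So the probability of each consistent assignment tends to its probability in the reduced model. These limits sum to one, and hence the observed distributions converge. ∎

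**Lemma B.2.** *Fix the state spaces of the clusters. As the reduced potentials vary, $((\lambda_B)_B,\theta)$ ranges over exactly $\prod_B\mathcal L_B\times\mathbb R^k_{>0}$.*

*Proof.* A term of $\log\lambda_B$ cancels from (2) unless it involves every variable of $\mathbf I$. The normalizer involves no variable of $\mathbf F_B$, so $\lambda_B\in\mathcal L_B$. Conversely, any member of $\mathcal L_B$ is obtained by placing each factor $\exp\eta_{\mathbf I}$ in a reduced scope containing $\mathbf I$.

Now multiply the potential of a masked edge by a function that gives it any desired strength. If the edge avoids $\mathbf F_B$, then $\lambda_B$ is unchanged. Otherwise the edge lies in some $\mathrm{Bd}(K)$ with $K\subseteq B$, and dividing $\psi_K$ by the same function restores $\lambda_B$. ∎

**Lemma B.3.** *Fix the state spaces of the clusters, and suppose $\mathbf E_B\ne\emptyset$. For a dense set of reduced potentials of $B$, the distributions $\kappa_B(\cdot\mid p)$, indexed by the states $p$ of $\mathrm{Pa}(B)$, satisfy the hypotheses of Lemma 5.3.*

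*Proof.* It suffices that these distributions are pairwise distinct and that any two exposed vertices are dependent under each of them. These are finitely many requirements. Each fails only on the common zeros of some rational functions of the potentials. So it is enough to meet each requirement separately.

Join two nodes if they share a reduced scope of $B$. Then $B\cap\mathbf V$ is connected, and every node of $\mathrm{Pa}(B)$ is joined to it. Consider a path $W_0,\dots,W_m$ with $W_1,\dots,W_m\in B\cap\mathbf V$. Choose injective functions $\chi_i$ from the states of $W_i$ to $(-1,1)$, each summing to zero. Choose potentials whose product is $\prod_{i=1}^m(1+\chi_{i-1}\chi_i)$. Summing out the interior of the path leaves a positive multiple of $1+c\chi_0\chi_m$, where $c>0$.

If $W_0$ and $W_m$ are distinct exposed vertices, they are now dependent for every $p$. If $W_m$ is exposed and $W_0$ is a node of $\mathrm{Pa}(B)$ at which $p$ and $p'$ differ, then $W_m$ has different distributions under $p$ and $p'$. ∎

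## C Proofs of Main Results

**Proof of Lemma 4.4.** By Lemma B.1, any $P\in\mathcal M(\mathcal G)$ arises from a reduced model. List the variables block by block, with $\mathbf E_B$ first, then $\mathbf F_B$, and then the clusters of $B$. The conditional distribution of $\mathbf F_B$ given all earlier variables is $\lambda_B$. It involves no cluster, so $\lambda_B^P=\lambda_B$, which lies in $\mathcal L_B$ by Lemma B.2.

By (5), $P^\circ$ is proportional to $\sum_{\mathbf h}\prod_B\kappa_B\prod_K\gamma_K$. This is a margin of $\mathcal G^s$. To see this, draw the free vertices uniformly, draw each cluster from $\gamma_K$ and each $S_B$ from $\kappa_B$, and let each exposed vertex copy its coordinate of $S_B$. Theorem 3.2(a) gives $P^\circ\in\mathcal N(\Gamma)$. ∎

**Proof of Lemma 4.5.** The free variables are uniform under $P^\circ$, and the chain rule gives

$$P=P^\circ\prod_{W\in\mathbf F}r_W\ \prod_B\lambda_B^P.\tag{6}$$

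So the map is well defined and injective, with a rational inverse on its image.

For surjectivity, take $R\in\mathcal N^\circ$ and $\lambda_B\in\mathcal L_B$. Order $\mathbf V$ as in the previous proof, and let $\mathbf A$ be an initial segment that ends at a free vertex $W$. Then $\mathbf A$ is ancestral in $\Gamma$, and $W$ is isolated in $\Gamma[\mathbf A]$. By Definition 3.1, $W$ is independent of its predecessors under $R$. It is also uniform, so

$$R=\prod_{W\in\mathbf F}r_W^{-1}\prod_BR(\mathbf e_B\mid\mathbf v_{<B}).$$

Therefore $P=\prod_BR(\mathbf e_B\mid\mathbf v_{<B})\lambda_B$ is a positive distribution with $P^\circ=R$ and $\lambda_B^P=\lambda_B$. ∎

**Proof of Lemma 5.3.** Regard the normalizer

$$Z_p(t,s)=\sum_{\mathbf d}\mu_p(\mathbf d)\,t(w_0)\prod_{W\ne W_0}s_W(w)$$

as a real polynomial in the values of the fields. It is homogeneous of degree one in each field, so each of its factors is homogeneous in each field. A nontrivial factorization would thus split the fields into two groups and make $\mu_p$ a product. Hence $Z_p$ is irreducible. Since it involves $t$, we have the following fact for polynomials $N,A,A'$:

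$$N(t,s)A(s)=Z_p(t,s)A'(s)\ \text{ and }\ A\ne0\quad\Longrightarrow\quad Z_p\text{ divides }N.\tag{7}$$

*Step 1: the lists for $W\neq W_0$.* Let $\mathcal S_W$ have one entry for each monomial of degree at most two in $r_W$ variables. We choose the entries so that:

- (i) no nonzero polynomial of degree at most two vanishes on all of $\mathcal S_W$;
- (ii) the linear forms $Z_p(\cdot,s)$, indexed by $p$ and $s\in\mathcal S$, are pairwise non-proportional.

Finitely many nonzero polynomials are simultaneously nonzero at some positive point. So it suffices to show that each requirement follows from the nonvanishing of a nonzero polynomial in the entries.

For (i), take the determinant of the matrix of monomials evaluated at the entries. It is a nonzero polynomial because monomials are linearly independent functions.

For (ii), write $\mathbf 1$ for the constant field. The forms with distinct indices $(p,s)$ and $(p',s')$ are proportional exactly when, for all $t$,

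$$Z_{p'}(t,s')\,Z_p(\mathbf 1,s)=Z_p(t,s)\,Z_{p'}(\mathbf 1,s').$$

Suppose that this holds identically in the entries. If $p\ne p'$, specialize to $s'=s$. By (7), $Z_p$ divides $Z_{p'}$, which forces $\mu_p=\mu_{p'}$, a contradiction. If $p=p'$, then $s$ and $s'$ use different entries of some list $\mathcal S_W$. Specialize so that $s'_W=\mathbf 1$ and $s'$ agrees with $s$ elsewhere. By (7), $Z_p(t,s)$ divides the nonzero polynomial $Z_p(t,s')$, which does not involve $s_W$. This is again a contradiction.

*Step 2: the span.* Put $\kappa_t(\mathbf d\mid p)=|\mathcal S|^{-1}\sum_{s\in\mathcal S}\mu_p^{t,s}(\mathbf d)$. Let $\mathcal K$ be the vector space of real arrays $\kappa(\mathbf d\mid p)$ whose sum over $\mathbf d$ is the same for every $p$. We claim that the arrays $\kappa_t$, with $t$ positive, span $\mathcal K$.

Suppose that $\sum_{p,\mathbf d}\Lambda_p(\mathbf d)\kappa_t(\mathbf d\mid p)=0$ for all positive $t$. Define $N_p$ like $Z_p$, with coefficients $\Lambda_p(\mathbf d)\mu_p(\mathbf d)$. Then

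$$\sum_p\sum_{s\in\mathcal S}\frac{N_p(t,s)}{Z_p(t,s)}=0\tag{8}$$

as a rational function of $t$. By (ii), the denominators are pairwise coprime linear forms. Clearing them shows that each $Z_p(\cdot,s)$ divides $N_p(\cdot,s)$. Both are linear, so

$$N_p(t,s)\,Z_p(\mathbf 1,s)=Z_p(t,s)\,N_p(\mathbf 1,s)\qquad\text{for all }t\text{ and all }s\in\mathcal S.$$

Both sides have degree at most two in each $s_W$. Applying (i) to one field at a time shows that this is a polynomial identity. By (7) and a comparison of degrees, $N_p=c_pZ_p$ for a constant $c_p$.

Comparing coefficients gives $\Lambda_p(\mathbf d)=c_p$ for all $\mathbf d$, and (8) gives $\sum_pc_p=0$. So $\Lambda$ annihilates $\mathcal K$, which proves the claim.

Choose $\mathcal S_{W_0}$ so that the corresponding arrays $\kappa_t$ form a basis of $\mathcal K$. Every kernel then has the form (4). Summing over $\mathbf d$ shows that its weights sum to one. ∎

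Both theorems rest on the next lemma.

**Lemma C.1.** *If a polynomial $g(P,\theta)$ vanishes on all models (1), then it vanishes on $\mathcal N^s(\mathcal G)\times\mathbb R^k_{>0}$.*

*Proof.* By Lemma B.1, $g$ vanishes on all reduced models.

*Step 1: replacing the kernels $\kappa_B$.* Fix a reduced model and arbitrary kernels $\kappa_B^*(\mathbf e_B\mid\mathrm{Pa}(B))$. We claim that

$$g\Big(\prod_B\lambda_B\sum_{\mathbf h}\prod_B\kappa_B^*\prod_K\gamma_K,\ \theta\Big)=0.\tag{9}$$

The left side is continuous in the potentials, so we may assume that they satisfy Lemma B.3. In each block with $\mathbf E_B\ne\emptyset$, choose $W_B\in\mathbf E_B$. Apply Lemma 5.3 with $\mathbf D=\mathbf E_B$, $W_0=W_B$, and $\mu_p=\kappa_B(\cdot\mid p)$. This gives a list $\mathcal S_W$ for every exposed vertex $W$.

For each exposed $W$, choose a reduced scope of its block that contains both $W$ and a cluster $K_W$. Modify the model as follows.

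- Add a coordinate $s_W\in\mathcal S_W$ to the state of $K_W$.
- Multiply $\gamma_{K_W}$ by a positive distribution $\pi_W(s_W)$, taken to be uniform unless $W=W_B$.
- Multiply the potential of the chosen scope by $s_W(w)$.

All other factors ignore the new coordinate. The result is a reduced model with the same $\lambda_B$ and $\theta$. For $W\in\mathbf E_B$, the coordinate $s_W$ occurs only in $\pi_W$ and $\beta_B$. Summing out the new coordinates therefore gives (5), with each $\kappa_B$ replaced by the right side of (4) for $\pi=\pi_{W_B}$.

The observed distribution is thus a polynomial in the vectors $\pi_{W_B}$. Its composition with $g(\cdot,\theta)$ vanishes on a product of open simplices. It therefore vanishes for all real vectors $\pi_{W_B}$ that sum to one. By Lemma 5.3, these vectors can be chosen to produce the kernels $\kappa_B^*$. This proves (9).

*Step 2: passing to the nested model.* Fix $P\in\mathcal N^s(\mathcal G)$ and $\theta\in\mathbb R^k_{>0}$. For a positive distribution $R(\mathbf V)$, put

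$$\tilde g(R)=g\Big(R(\mathbf e\mid\mathbf f)\prod_B\lambda_B^P,\ \theta\Big).$$

Suppose that $R$ is a margin of $\mathcal G^s$ with finite latent variables and positive kernels. The free vertices are roots, and the only children of $S_B$ are the vertices of $\mathbf E_B$. Summing out each $S_B$ gives $R(\mathbf e\mid\mathbf f)=\sum_{\mathbf h}\prod_B\kappa_B^*\prod_K\gamma_K$ for some kernels $\kappa^*_B$ and $\gamma_K$. By Lemma B.2, some reduced potentials realize $(\lambda_B^P)_B$ and $\theta$. So (9) gives $\tilde g(R)=0$.

After multiplication by a power of $\prod_{\mathbf f}R(\mathbf f)$, the function $\tilde g$ is a polynomial. By Theorem 3.2(c), it vanishes on $\mathcal N(\Gamma)$, and in particular at $P^\circ$. Since $\mathbf F$ is jointly uniform under $P^\circ$, Equation (6) gives $\tilde g(P^\circ)=g(P,\theta)$. ∎

**Proof of Theorem 5.1.**

*Part 1.* The interactions indexed by $\mathcal I_B$ are global coordinates on $\mathcal L_B$. An intrinsic set of $\Gamma$ either lies in $\mathbf E$ or is a single free vertex, whose parameters are its marginal probabilities. So $\mathcal N^\circ$ is obtained from the open set in Theorem 3.2(b) by fixing these coordinates. It is nonempty, since it contains the uniform distribution.

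By Lemma 4.5, $\mathcal N^s(\mathcal G)$ is the image of a nonempty open subset of $\mathbb R^d$ under a smooth map with a smooth inverse. Hence it is an embedded manifold of dimension $d$. If we use $\exp\eta_{\mathbf I}$ in place of $\eta_{\mathbf I}$, the parameterization is rational. So the Zariski closure of $\mathcal N^s(\mathcal G)$ is irreducible and has dimension $d$.

*Part 2.* Within the open simplex, the log-linear and nested constraints are identities between rational functions of $P$ with positive denominators. Clearing denominators gives polynomials, which vanish on $\mathcal M(\mathcal G)$ by Lemma 4.4. So a positive distribution that satisfies all equality constraints lies in $\mathcal N^s(\mathcal G)$. The converse is Lemma C.1 for polynomials that do not involve $\theta$.

*Part 3.* For a vector $\mathbf n$ of latent state space sizes, let $\Psi_{\mathbf n}$ be the rational map from the potentials to $(P(\mathbf V),\theta)$. Let $\mathcal X_{\mathbf n}$ be the Zariski closure of its image. This variety is irreducible. By Lemma 4.4, it lies in the Zariski closure $\mathcal X$ of $\mathcal N^s(\mathcal G)\times\mathbb R_{>0}^k$, which has dimension $d+k$.

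A latent state can be duplicated without changing $(P(\mathbf V),\theta)$, by halving the vertex potential on both copies. Hence $\mathcal X_{\mathbf n}$ increases with $\mathbf n$. A strict inclusion of irreducible varieties raises the dimension, so the sequence $\mathcal X_{(n,\dots,n)}$ is constant from some $n_0$ on. Its final value contains the image of every $\Psi_{\mathbf n}$, and so it equals $\mathcal X$ by Lemma C.1.

Thus $\mathcal X_{\mathbf n}=\mathcal X$ whenever all sizes are at least $n_0$. The generic rank of a rational map equals the dimension of the Zariski closure of its image. So $\Psi_{\mathbf n}$ has rank $d+k$ outside a proper algebraic subset, which has measure zero. At every other point, it is a submersion into the manifold $\mathcal N^s(\mathcal G)\times\mathbb R^k_{>0}$. Consequently, for almost all potentials,

$$\text{the image of }\Psi_{\mathbf n}\text{ contains a neighborhood of }(P(\mathbf V),\theta)\text{ in }\mathcal N^s(\mathcal G)\times\mathbb R^k_{>0}.\tag{10}$$

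Projecting to the first factor and using Lemma 4.4 proves part 3. ∎

**Proof of Theorem 6.1.** Let $\mathbf I$ be an edge between observed vertices, inside or into $B$, that is not masked. Then $\mathbf I$ meets $\mathbf F_B$. Since the model is pairwise, no other reduced scope of $B$ contains $\mathbf I$. All other potentials therefore cancel from (2), and the strength of $\mathbf I$ equals $\exp\eta_{\mathbf I}$, computed from $\lambda_B=\lambda_B^P$. So it is determined by $P(\mathbf V)$.

For the masked edges, (10) shows that for almost all potentials, every $\theta'$ sufficiently close to $\theta$ occurs together with the same $P(\mathbf V)$. In particular, the strength of a masked edge is not determined by $P(\mathbf V)$. ∎
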